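# ADAPTIVE GENERALIZED *L*-STATISTICS WITH NONRANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

Linear combinations, with nonrandom coefficients, of the ordered values of a translation equivariant kernel are examined as estimators of a center of symmetry. Given a tail envelope, which may decrease arbitrarily slowly, a single kernel of order two is constructed. On the symmetric densities of bounded variation obeying the envelope, combinations of its ordered values reproduce, to within $o_p(n^{-1/2})$, any equivariant asymptotically linear estimator with odd influence curves. In particular, one array of coefficients attains the Fisher information bound at all such densities with finite information. Three lower bounds accompany the example. Worst-case efficiency is zero for kernels of order one, whatever the coefficients. It is zero in every order for a fixed score function satisfying Serfling's conditions. For fixed nonnegative scores it is zero in every order even if kernel and score are chosen with the density known.

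*AMS 2020 subject classifications.* Primary 62G20; secondary 62G05, 62G30.

*Key words and phrases.* Generalized $L$-statistics, adaptive estimation, influence curves, Fisher information, lower bounds.

**1. Introduction.** We ask how efficient a generalized $L$-statistic can be when the shape of the underlying distribution is unknown. Suppose that $X_1,\dots,X_n$ is a sample from $F$ and that $h$ is a Borel function of $m$ real variables, a *kernel of order $m$*. Evaluate $h$ at all $n_{(m)}=n!/(n-m)!$ ordered selections of $m$ distinct sample members, sort the results as $W_{n,1}\le\dots\le W_{n,n_{(m)}}$, and form

$$T_n=\sum_i c_{n,i}W_{n,i}\tag{1.1}$$

with nonrandom $c_{n,i}$. Serfling (1984) introduced these *GL-statistics* and proved their asymptotic normality when the coefficients come from a fixed score function. Later authors have widened the conditions for the limit theory; see, for example, Janssen, Serfling and Veraverbeke (1984) and Borovskikh and Weber (2010). Our concern is how small the limiting variance can be made.

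Let $F$ have a density $f$ symmetric about $\theta$, with Fisher information $I(f)$. The benchmark for the asymptotic variance is $1/I(f)$. For a known and sufficiently regular shape, an ordinary $L$-statistic attains it (Chernoff, Gastwirth and Johns, 1967). *Adaptive* estimators attain it without knowledge of the shape (Stone, 1975; Beran, 1978). Adaptive procedures built from order statistics, from Jaeckel (1971) and Sacks (1975) to Wang and Gao (2026), let the data decide which combination of order statistics is used. Since (1.1) permits no such decision, one might expect it to be efficient at only a few shapes.

This expectation fails already for $m=2$. We construct a kernel

$$h(x_1,x_2)=x_1+\varphi(x_1-x_2),\tag{1.2}$$

with $\varphi$ odd, periodic and independent of $n$, and one array $c_{n,i}$, such that

$$n^{1/2}(T_n-\theta)\to_d N(0,1/I(f))\tag{1.3}$$

for every symmetric $f$ with $I(f)<\infty$ and $P(|X_1-\theta|>x)=O(1/\log x)$. Any positive function decreasing to zero may be prescribed in place of $1/\log x$. The same kernel, with other coefficients, imitates any translation equivariant, asymptotically linear estimator with odd influence curves, on the symmetric densities of bounded variation with these tails. Within this setting, kernels of higher order and generalized $M$- and $R$-statistics therefore offer no first-order behavior that (1.2) does not.

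Three lower bounds show that the example cannot be simplified in the obvious ways. With $m=1$, no choice of coefficients performs well at both of two suitable densities. With a fixed score satisfying Serfling's conditions, no equivariant kernel of any order has efficiency bounded away from zero. Finally, there are smooth densities $f_N$ at which every fixed nonnegative score, combined with any equivariant kernel of order at most $N^{1/2}/4$, has efficiency $O(1/N)$. This last bound also covers generalized $M$- and $R$-functionals with monotone scores. Its closest predecessor is the exact information bound of Feng, Kao, Xu and Samworth (2024) for monotone $M$-estimation, which is the case $m=1$. We know of no earlier bound of this kind for arbitrary kernels, and of no earlier adaptive statistic of the form (1.1).

Section 2 sets up the influence curves and defines the kernel. Section 3 establishes adaptivity and Section 4 the lower bounds. Limitations are noted in Section 5.

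**2. Equivariant GL-statistics: influence curves, linearization, and a special kernel.** A function is *equivariant* if adding $c$ to all its arguments adds $c$ to its value, and *invariant* if this leaves its value unchanged. Write $H_F$ for the distribution function of $h(X_1,\dots,X_m)$ and $H_n$ for the empirical distribution function of the $W_{n,i}$. Serfling's fixed-score statistics are $T(H_n)$, where

$$T(H)=\int_0^1H^{-1}(t)J(t)\,dt+\sum_{j}a_jH^{-1}(p_j),\qquad \int_0^1 J+\sum_j a_j=1.\tag{2.1}$$

The sum is finite, $0<p_j<1$, and the normalization makes $T$ equivariant. With $\xi_j=H_F^{-1}(p_j)$, put

$$\chi_F(v)=-\int\{1(v\le y)-H_F(y)\}J(H_F(y))\,dy+\sum_ja_j\frac{p_j-1(v\le\xi_j)}{H_F'(\xi_j)}.\tag{2.2}$$

For a function $A$ of $R$ observations define

$$\Pi_FA(x)=\sum_{j=1}^R\{E(A\mid X_j=x)-EA\}.$$

Let $\|\cdot\|_F$ be the $L_2$ norm under sampling from $F$. The variables $E(A\mid X_j)-EA$ are projections of $A$ on mutually orthogonal subspaces, so

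$$\|\Pi_FA\|_F\le R^{1/2}\|A\|_F.\tag{2.3}$$

The influence curve and asymptotic variance of $T(H_n)$ are

$$\mathrm{IC}=\Pi_F(\chi_F\circ h),\qquad \sigma^2(F)=\|\mathrm{IC}\|_F^2.\tag{2.4}$$

These are Serfling's formulas, written for a kernel that need not be symmetric in its arguments. Besides $H_F'(\xi_j)>0$ and $0<\sigma^2(F)<\infty$, his two limit theorems assume respectively:

(A) $J$ is bounded, vanishes near 0 and 1, and is continuous almost everywhere for both $dt$ and $dH_F^{-1}$;

(B) $J$ is continuous on $[0,1]$ and $\int[H_F(1-H_F)]^{1/2}dy<\infty$.

Our construction uses no discrete terms $a_j$. Its scores belong to the class $\mathcal J$ of Lipschitz functions on the line with compact support in $(0,1)$. For these scores the linearization is uniform.

LEMMA 2.1. *Let $m\le2$ and $J\in\mathcal J$. Then*
$$n^{1/2}\Big\{T(H_n)-T(H_F)-n^{-1}\sum_i\mathrm{IC}(X_i)\Big\}\to_p0,$$
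*uniformly over any class of $F$ for which the laws $H_F$ are tight.*

PROOF. Let $J$ have Lipschitz constant $\Lambda$ and support in $[2\eta,1-2\eta]$. Choose $B$ with $H_F(-B)\le\eta$ and $H_F(B)\ge1-\eta$ throughout the class. With $K(u)=\int_0^uJ$,
$$T(H_n)-T(H_F)=-\int\{K(H_n)-K(H_F)\}\,dy.$$
By Hoeffding (1948), $\operatorname{Var}H_n(y)\le1/n$. Hence, with probability at least $1-2/(n\eta^2)$, the integrand vanishes outside $[-B,B]$. On this event the right side differs from $-\int(H_n-H_F)J(H_F)\,dy$ by at most $\frac12\Lambda\int_{-B}^B(H_n-H_F)^2dy$, which has mean at most $\Lambda B/n$. The linear term is the $U$-statistic with kernel $\chi_F\circ h$. That kernel is bounded by $2B\Lambda$, so the $U$-statistic differs from its projection $n^{-1}\sum\mathrm{IC}(X_i)$ by $O(B\Lambda/n)$ in $L_2$. □

Now fix a positive nonincreasing function $\tau$ on $(0,\infty)$ with $\tau(\infty)=0$. Let $V(\cdot)$ denote total variation. Let $\mathcal F_b$ consist of the distributions with a density $f$, symmetric about 0, such that

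$$V(f)\le b,\qquad P(|X|>x)\le b\,\tau(x)\quad(x>0).$$

Each $\mathcal F_b$ is tight and its densities are bounded by $b$. Let $\mathcal S_\tau$ be the set of all translates of members of $\bigcup_b\mathcal F_b$. Since $V(f)\le I(f)^{1/2}$, it contains every symmetric distribution with finite information for which $P(|X-\theta|>x)=O(\tau(x))$.

We turn to the kernel. Remote digits of $X_1-X_2$ are almost uniform and almost independent of $X_1$, as in Poincaré's method of arbitrary functions. We use these digits to add to $X_1$ a noise whose law contains small, widely separated copies of many prescribed laws.

Let $\mathcal G=\{G_1,G_2,\dots\}$ list the distributions with finitely many atoms, all of rational position and mass. Put

$$s_k=\frac{2^{-k}}{2k}\prod_{j>k}(1-2^{-j}).$$

Starting from $L_0=1$, choose $L_k$ so that $[-L_k,L_k]$ contains the atoms of $G_1,\dots,G_k$ and

$$L_k\ge4kL_{k-1},\qquad \tau(L_k)\le s_k^2/k.\tag{2.5}$$

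Set $C_{kl}=4lL_k$ for $1\le l\le k$. Consider the symmetric law with mass $1-2^{-k}$ at 0 and mass $2^{-k}G_l(\{z\})/(2k)$ at each of $\pm(C_{kl}+z)$, where $l\le k$ and $z$ is an atom of $G_l$. Let $M_k$ be a common denominator of these masses. Let $q_k$ be the nondecreasing map that carries the uniform law on $\{0,\dots,M_k-1\}$ to this law, so that $q_k(M_k-1-i)=-q_k(i)$. Choose integers $N_k\ge kM_k/s_k$, with $N_{k+1}$ a multiple of $N_kM_k$, and define the digits

$$\zeta_k(d)=\lfloor N_kM_kd\rfloor \bmod M_k .$$

For $d$ uniform on $[0,1)$ these are independent and uniform. Indeed, on each interval $[i/N_k,(i+1)/N_k)$ the earlier digits are constant and $\zeta_k$ is uniform. Finally, put

$$\varphi(d)=\text{the last nonzero term of the sequence }q_1(\zeta_1(d)),\ q_2(\zeta_2(d)),\ \dots,\tag{2.6}$$

with $\varphi(d)=0$ if there is no such term or if $d$ is rational. By the Borel–Cantelli lemma, the sequence has finitely many nonzero terms for almost every $d$. The function $\varphi$ is Borel and has period 1. It is odd, because $\zeta_k(-d)=M_k-1-\zeta_k(d)$ for irrational $d$.

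Until the end of Section 3, $h$ is the kernel (1.2) with this $\varphi$. Write
$$H^{(1)}(y\mid x)=P\{h(x,X)\le y\},\qquad H^{(2)}(y\mid x)=P\{h(X,x)\le y\}.$$

LEMMA 2.2. *There are numbers $t_{kl}\in[1-2^{1-k},\,1-s_k]$ such that, for $F\in\mathcal F_b$, $l\le k$, $|u|\le L_k$ and $y=C_{kl}+u$,*

$$|H^{(1)}(y\mid x)-t_{kl}-s_kG_l(u-x)|\le bs_k/k\qquad(|x|\le L_k),\tag{2.7}$$

$$|H^{(2)}(y\mid x)-t_{kl}-s_k(F*G_l)(u)|\le 2bs_k/k\qquad(\text{all }x).\tag{2.8}$$

*The bound (2.8) also holds with $H_F(y)$ in place of $H^{(2)}(y\mid x)$, and $\{H_F:F\in\mathcal F_b\}$ is tight.*

PROOF. The values of $q_j$, $j<k$, lie in $[-L_k,L_k]$. The nonzero values of $q_j$, $j>k$, have modulus at least $3L_{k+1}\ge C_{kk}+3L_k$. Thus the line is partitioned by the sets
$$E_-=\{\varphi\le C_{kl}-3L_k\},\qquad E_z=\{\varphi=C_{kl}+z\},\qquad E_+=\{\varphi\ge C_{kl}+3L_k\},$$
where $z$ runs over the atoms of $G_l$. For irrational $d$, membership in $E_z$ or $E_+$ depends only on the digits $\zeta_j(d)$ with $j\ge k$. These sets, and therefore also $E_-$, have period $1/N_k$.

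The set $E_z$ occupies the fraction $s_kG_l(\{z\})$ of each period. Let $t_{kl}$ be the fraction occupied by $E_-$. It lies in the stated range, since $d\in E_-$ whenever $q_j(\zeta_j(d))=0$ for all $j\ge k$. For $|v|\le L_k$ we have

$$1\{v+\varphi(d)\le y\}=1_{E_-}(d)+\sum_z1_{E_z}(d)\,1(v\le u-z),\tag{2.9}$$

with at most $M_k$ terms on the right.

If a set $E$ has period $1/N$ and occupies the fraction $e$ of each period, then for integrable $w$,

$$\Big|\int_Ew-e\int w\Big|\le V(w)/N.\tag{2.10}$$

To see this, note that $1_E-e$ integrates to zero over each period, and subtract from $w$ one of its values on that period.

For (2.7), take $v=x$ and $d=x-X$ in (2.9), and apply (2.10) with $w=f$ to each term. The total error is at most $M_kb/N_k\le bs_k/k$.

For (2.8), take $v=X$ and $d=X-x$. Both sides of (2.9) are always 0 or 1, so the event $|X|>L_k$ contributes an error of at most $b\tau(L_k)\le bs_k/k$. Then apply (2.10) to $f$ and to the functions $f1_{(-\infty,u-z]}$, all of which have variation at most $b$.

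Integrating (2.8) with respect to $F(dx)$ gives the bound for $H_F$. In particular $H_F(C_{k1})\ge1-2^{1-k}-2bs_k/k$. Since $H_F$ is symmetric, tightness follows. □

**3. Adaptivity of GL-statistics of order two.** The kernel just constructed depends on $\tau$ alone. It has the following property.

THEOREM 3.1. *Let $\mathcal C\subset\mathcal S_\tau$, and let $\hat\theta_n$ be equivariant Borel estimators. Suppose that for each $F\in\mathcal C$, with center $\theta$,*

$$\hat\theta_n=\theta+n^{-1}\sum_{i=1}^n\ell_F(X_i-\theta)+o_p(n^{-1/2}),\tag{3.1}$$

*where $\ell_F$ is odd and $E\ell_F^2(X_1-\theta)<\infty$. Then there are constants $c_{n,i}$, not depending on $F$, with $\sum_ic_{n,i}=1$ and $c_{n,i}=c_{n,n_{(2)}+1-i}$, such that the statistic (1.1) with the kernel given by (1.2) and (2.6) satisfies*
$$T_n-\hat\theta_n=o_p(n^{-1/2})\qquad\text{for every }F\in\mathcal C.$$

The conditions on the constants make $T_n$ exactly equivariant under translation and change of sign. Applied to an adaptive estimator, the theorem gives our example.

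THEOREM 3.2. *For the same kernel there is one array of constants $c_{n,i}$ such that (1.3) holds for every density $f$ symmetric about $\theta$ with $I(f)<\infty$ and $P(|X_1-\theta|>x)=O(\tau(x))$.*

By equivariance we may take every member of $\mathcal C$ to have center 0. For $G\in\mathcal G$ and $J\in\mathcal J$, the functional $F\mapsto\int(F*G)^{-1}J$ has influence curve

$$\lambda(x;G,J,F)=-\int\{G(y-x)-(F*G)(y)\}\,J((F*G)(y))\,dy.\tag{3.2}$$

Fix $J_0\in\mathcal J$, symmetric about $\frac12$ and with integral 1, and let $\tilde\theta_n$ be the ordinary $L$-statistic with score $J_0$. By Lemma 2.1 with $m=1$, it is asymptotically linear with the odd influence curve $\lambda(\cdot\,;\delta_0,J_0,F)$, where $\delta_x$ is the unit mass at $x$. Put
$$\gamma_F=\ell_F-\lambda(\cdot\,;\delta_0,J_0,F).$$

The proof has three steps. We approximate $\gamma_F$ by the influence curve of a $U$-statistic of high order. We replace that curve by a finite sum of curves (3.2). We then realize the sum with the kernel $h$. The first step is related to Klaassen's (1987) recovery of an influence function from an estimator computed on blocks.

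LEMMA 3.1. *There are bounded invariant Borel functions $A_r$ of $r(r+1)$ variables, not depending on $F$, such that $\|\Pi_FA_r-\gamma_F\|_F\to0$ for each $F\in\mathcal C$.*

PROOF. Let $\Delta_r=\hat\theta_r-\tilde\theta_r$, and for $\mathbf x\in\mathbb R^r$ put $Z(\mathbf x)=\frac12r^{1/2}\{\Delta_r(\mathbf x)-\Delta_r(-\mathbf x)\}$. This function is odd and invariant. Since $F$ is symmetric and $\gamma_F$ is odd,
$$Z=Y+o_p(1),\qquad Y=r^{-1/2}\sum_{i=1}^r\gamma_F(X_i).$$
Hence $P(|Z|\le1)\to p>0$, where $p$ is the mass given to $[-1,1]$ by $N(0,\|\gamma_F\|_F^2)$.

Let $Z_0,\dots,Z_r$ be the values of $Z$ on $r+1$ disjoint blocks of size $r$. With $\kappa(z)=\max(-1,\min(z,1))$, define
$$A_r=r^{-1/2}\kappa(Z_0)\,\nu,\qquad \nu=1+\sum_{j=1}^r\prod_{i=1}^j1(|Z_i|>1).$$
Then $E\nu=\sum_{j=0}^rP(|Z|>1)^j\to1/p$. By symmetry $E\kappa(Z_0)=0$, so only block 0 contributes to $\Pi_FA_r$. Thus
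$$\Pi_FA_r=(E\nu)\,r^{-1/2}\,\Pi_F\kappa(Z).$$
By (2.3), $r^{-1/2}\|\Pi_F\kappa(Z)-\Pi_F\kappa(Y)\|_F\le\|\kappa(Z)-\kappa(Y)\|_F\to0$. Finally, with $Y'=r^{-1/2}\sum_{i=2}^r\gamma_F(X_i)$,
$$r^{-1/2}\Pi_F\kappa(Y)(x)=r^{1/2}E\{\kappa(Y'+r^{-1/2}\gamma_F(x))-\kappa(Y')\}=\gamma_F(x)\int_0^1P\{|Y'+sr^{-1/2}\gamma_F(x)|<1\}\,ds.$$
This tends to $p\gamma_F(x)$ pointwise and is dominated by $|\gamma_F(x)|$. It therefore converges in $L_2(F)$. □

The second step writes a polynomial as a sum of powers of linear forms, a standard device in approximation by ridge functions (see Pinkus, 1999).

LEMMA 3.2. *Let $A$ be a bounded invariant Borel function of $R\ge2$ variables, and let $b,\varepsilon>0$. There are finitely many pairs $(G^l,J^l)\in\mathcal G\times\mathcal J$, with $\sum_l\int J^l=0$, such that*
$$\Big\|\Pi_FA-\sum_l\lambda(\cdot\,;G^l,J^l,F)\Big\|_F\le\varepsilon\qquad\text{for all }F\in\mathcal F_b.$$

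PROOF. (i) *Reduction to products.* By (2.3), we may replace $A$ by any function sufficiently close to it in $\|\cdot\|_F$, uniformly on $\mathcal F_b$. Now $A$ is a function of $(X_2-X_1,\dots,X_R-X_1)$. Over $\mathcal F_b$ these vectors are tight and have densities bounded by $b^{R-1}$. So we may assume that $A$ is a continuous, compactly supported function of the differences.

Take a continuous, compactly supported $\rho$ with integral 1, and put $w(\mathbf u)=\rho(u_1)A(-\mathbf u)$. Then $w$ is continuous with compact support in $\mathbb R^R$, and
$$A(\mathbf x)=\int w(y-x_1,\dots,y-x_R)\,dy.$$
Approximate $w$ uniformly by step functions on half-open rational boxes inside a fixed cube. This approximates $A$ uniformly. We may therefore assume that $A$ is a finite linear combination of functions
$$\int\prod_{j=1}^R\{1(x_j\le y-z_j')-1(x_j\le y-z_j'')\}\,dy$$
with rational $z_j'<z_j''$.

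(ii) *Powers of linear forms.* Let $z_1,\dots,z_d$ be the distinct endpoints that occur. For every distribution $F'$, the mean of $A$ under $F'$ is
$$\int P(F'(y-z_1),\dots,F'(y-z_d))\,dy,$$
where $P$ is a fixed homogeneous polynomial of degree $R$ with $P(1,\dots,1)=0$.

The powers $(\pi\cdot v)^R$, with $\pi$ a strictly positive rational probability vector, span the homogeneous polynomials of degree $R$ in $v$. For a linear functional that annihilates them yields a homogeneous polynomial in $\pi$ vanishing on the positive orthant, and so annihilates every monomial. Write accordingly $P(v)=\sum_l\alpha_l(\pi_l\cdot v)^R$. Then $\sum_l\alpha_l=0$.

Let $G^l=\sum_i\pi_{li}\delta_{z_i}$ and $D_l=F*G^l$. The mean of $A$ under $F'$ is now $\int\sum_l\alpha_l(F'*G^l)(y)^R\,dy$. Put $F'=(1-t)F+t\delta_x$. The integrand is a polynomial in $t$ that is integrable for every $t\in[0,1]$, so its coefficients are integrable. Comparing coefficients of $t$ gives

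$$\Pi_FA(x)=\int\sum_l\alpha_lJ_*(D_l(y))\{G^l(y-x)-D_l(y)\}\,dy,\qquad J_*(t)=Rt^{R-1}.\tag{3.3}$$

(iii) *Trimming.* For $J$ Lipschitz on $[0,1]$, put
$$\Gamma_J(x)=\int\sum_l\alpha_lJ(D_l(y))\,G^l(y-x)\,dy.$$
Let $z=\max|z_i|$, and let $v(t)$ be the variation of $J$ on $[0,t]$. Since $F(y-z)\le D_l(y)\le F(y+z)$,
$$|J(D_l(y))G^l(y-x)-J(F(y))1(y\ge x)|\le v(F(y+z))-v(F(y-z))+\|J\|_\infty1(|y-x|\le z).$$
Because $\sum\alpha_l=0$, the integral defining $\Gamma_J$ converges absolutely, and

$$|\Gamma_J(x)|\le2z\{V(J)+\|J\|_\infty\}\sum_l|\alpha_l|.\tag{3.4}$$

By Fubini's theorem, (3.3) equals $\Gamma_{J_*}(x)-E\Gamma_{J_*}(X)$.

Let $J_\eta\in\mathcal J$ be $J_*$ multiplied by the trapezoidal function that is 1 on $[\eta,1-\eta]$ and 0 outside $[\eta/2,1-\eta/2]$. Take $J^l=-\alpha_lJ_\eta$. Then $\sum\int J^l=0$ and
$$\sum_l\lambda(x;G^l,J^l,F)=\Gamma_{J_\eta}(x)-E\Gamma_{J_\eta}(X).$$
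It remains to bound the variance of $\Gamma(X)$, where $\Gamma=\Gamma_{J_*-J_\eta}$. By (3.4), $|\Gamma|\le C$, with $C$ independent of $\eta$ and $F$. For $x<x'$,
$$\Gamma(x')-\Gamma(x)=-\sum_{l,i}\alpha_l\pi_{li}\int_x^{x'}(J_*-J_\eta)(D_l(s+z_i))\,ds.$$
With $\pi_0=\min\pi_{li}>0$, we have $D_l(s+z_i)\ge\pi_0F(s)$ and $1-D_l(s+z_i)\ge\pi_0(1-F(s))$. So $\Gamma$ is constant on the interval where $\eta/\pi_0\le F\le1-\eta/\pi_0$. It follows that $\operatorname{Var}\Gamma(X)\le8C^2\eta/\pi_0$, which tends to 0 with $\eta$, uniformly in $F$. □

The third step compresses each score into the short range of probabilities where $H_F$ imitates the corresponding $F*G_l$.

LEMMA 3.3. *Fix $b$ and $J_1,\dots,J_q\in\mathcal J$. For $k\ge q$, let $\mathrm{IC}_k^+$ be the influence curve (2.4) for the kernel $h$ and the score*
$$J_k^+(t)=\sum_{l=1}^qs_k^{-1}J_l\big((t-t_{kl})/s_k\big).$$
*Then $J_k^+\in\mathcal J$, $\int J_k^+=\sum_l\int J_l$, and*
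$$\sup_{F\in\mathcal F_b}\Big\|\mathrm{IC}_k^+-\sum_{l=1}^q\lambda(\cdot\,;G_l,J_l,F)\Big\|_F\to0\qquad(k\to\infty).$$

PROOF. The first two assertions are immediate. Let all the $J_l$ be supported in $[2\eta,1-2\eta]$. Choose $B$ so that $(F*G_l)(-B)\le\eta$ and $(F*G_l)(B)\ge1-\eta$ for all $l\le q$ and $F\in\mathcal F_b$. Take $k$ so large that $L_k\ge B$ and $2b/k\le\eta$.

By Lemma 2.2, the nondecreasing function $\tilde D_l(u)=\{H_F(C_{kl}+u)-t_{kl}\}/s_k$ is within $2b/k$ of $F*G_l$ on $[-B,B]$. Hence $J_l(\tilde D_l(u))=0$ for $|u|>B$. Writing $y=C_{kl}+u$, we obtain
$$\mathrm{IC}_k^+(x)=-\sum_{l=1}^q\int_{-B}^B\frac{H^{(1)}(y\mid x)+H^{(2)}(y\mid x)-2H_F(y)}{s_k}\,J_l(\tilde D_l(u))\,du.$$
For $|x|\le L_k$, Lemma 2.2 shows that the fraction is within $7b/k$ of $G_l(u-x)-(F*G_l)(u)$. Since the $J_l$ are Lipschitz, the difference to be estimated is then $O(1/k)$, uniformly in $x$ and $F$. For $|x|>L_k$ it is $O(1/s_k)$. By (2.5), the latter region contributes $O(\tau(L_k)/s_k^2)=O(1/k)$ to the squared norm. □

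PROOF OF THEOREM 3.1. For each $r$, apply Lemma 3.2 to $A_r$ with $b=r$ and $\varepsilon=1/r$, and adjoin the pair $(\delta_0,J_0)$. Since (3.2) is linear in $J$, the resulting list can be written as $(G_l,J_l)$, $l\le q$, with $\sum\int J_l=1$. Choose $k=k_r$ so that the supremum in Lemma 3.3, with $b=r$, is at most $1/r$. Every $F\in\mathcal C$ lies in $\mathcal F_r$ for large $r$. Lemma 3.1 therefore gives $\|\mathrm{IC}^+_{k_r}-\ell_F\|_F\to0$.

Now symmetrize, putting $J^{[r]}(t)=\frac12\{J^+_{k_r}(t)+J^+_{k_r}(1-t)\}$. Let $T^{[r]}$ and $\mathrm{IC}^{[r]}$ be the corresponding functional and influence curve. Since $F$ is symmetric and $h(-x_1,-x_2)=-h(x_1,x_2)$, we have $T^{[r]}(H_F)=0$ exactly. The substitution $y\to-y$ in (2.2) shows that $\mathrm{IC}^{[r]}$ is the odd part of $\mathrm{IC}^+_{k_r}$. Taking odd parts is a contraction of $L_2(F)$ that fixes $\ell_F$, so

$$\|\mathrm{IC}^{[r]}-\ell_F\|_F\to0\qquad(F\in\mathcal C).\tag{3.5}$$

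By Lemmas 2.1 and 2.2 there are $n_1<n_2<\cdots$ such that, for $n\ge n_r$ and $F\in\mathcal F_r$,
$$P\Big\{n^{1/2}\Big|T^{[r]}(H_n)-n^{-1}\sum_i\mathrm{IC}^{[r]}(X_i)\Big|>1/r\Big\}\le1/r.$$
Let $r(n)=r$ for $n_r\le n<n_{r+1}$, and $r(n)=1$ for $n<n_1$. Define
$$c_{n,i}=\int_{(i-1)/n_{(2)}}^{i/n_{(2)}}J^{[r(n)]}(t)\,dt.$$
These constants are symmetric and sum to 1, and $T_n=T^{[r(n)]}(H_n)$. The sum $n^{-1/2}\sum_i(\mathrm{IC}^{[r(n)]}-\ell_F)(X_i)$ has mean zero, and its variance tends to zero by (3.5). Thus $T_n$ has the expansion (3.1). □

PROOF OF THEOREM 3.2. Stone (1975) constructed nonrandomized equivariant estimators, not depending on $F$, with $n^{1/2}(\hat\theta_n-\theta)\to_dN(0,1/I(f))$ for every symmetric $F$. When $I(f)<\infty$, the location model is differentiable in quadratic mean, and equivariance makes $\hat\theta_n$ regular in that model. A regular estimator with this limit law satisfies (3.1) with $\ell_F=-f_0'/(I(f)f_0)$, where $f_0=f(\cdot+\theta)$ (van der Vaart, 1998, Lemma 8.14). This function is odd, so Theorem 3.1 applies. □

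**4. Lower bounds.** The example uses a kernel of order two, scores of both signs, and a score that changes with $n$. We take these features in turn. *Efficiency* means $1/\{I(f)\sigma^2(F)\}$, and we identify a distribution with its density. The first bound holds for every sample size.

THEOREM 4.1. *For every $M$ there are densities $f_+$ and $f_-$ on $[-1,1]$, symmetric about 0, with $M\le I(f_\pm)<\infty$, such that for $h(x)=x$, every $n$, and all constants with $\sum_i c_{n,i}=1$,*
$$\max_\pm P_{f_\pm}\{n^{1/2}|T_n|\ge1/(2\pi)\}\ge1/8.$$

For the statistic of Theorem 3.2, by contrast, both probabilities have limits at most $4\pi^2/M$.

The other two bounds use the symmetric densities

$$g(x)=\frac{2(x-\sin x)}{\pi x^3}=\frac1{2\pi}\int_{-1}^1(1-|t|)^2e^{itx}\,dt,\qquad f_N(x)=g(x)(1+N^{-1/2}\cos Nx),\tag{4.1}$$

where $N\ge2$. They belong to $\mathcal S_\tau$ for $\tau(x)=1/x$, and hence for every slower envelope. We shall see that $I(g)<\infty$ and $I(f_N)\sim N/2$.

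THEOREM 4.2. *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $F=f_N$, and let $h$ be any equivariant kernel of order $m\le N^{1/2}/4$. If $\chi$ is nondecreasing, $E\chi(h)^2<\infty$ and $\int H_F'\,d\chi=1$, then*
$$\|\Pi_F(\chi\circ h)\|_F^2\ge\frac1{5I(g)}.$$
*In particular, statistics (2.1) with $J\ge0$ and $a_j\ge0$ that satisfy (A) or (B) have efficiency $O(1/N)$ at $f_N$, uniformly over all such kernels and scores.*

The influence curves at $H_F$ of $M$- and $R$-functionals with nondecreasing scores are also nondecreasing and have this normalization (Huber, 1981, Chapter 3). So the bound applies to generalized $M$- and $R$-statistics with such scores whenever their asymptotic variance is given by the influence curve.

THEOREM 4.3. *Let $h$ be an equivariant kernel of any order. Let $T$ be a functional (2.1), with weights of any sign, that satisfies (A) or (B) at $g$. Then $\liminf_{N}\sigma^2(f_N)\ge1/I(g)$. Hence its efficiency at $f_N$ tends to zero.*

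PROOF OF THEOREM 4.1. The density $f_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$ has information $\pi^2$, and its quantile function satisfies $Q_0'\ge1$. Let $\rho$ be smooth, not identically zero, symmetric about $\frac12$ and supported in $[\frac14,\frac34]$, with $0\le\rho\le1$. Put
$$Q_\pm(t)=Q_0(t)\pm(2N)^{-1}\rho(t)\sin\{N(t-\tfrac12)\}.$$
For large $N$ we have $Q_\pm'\ge\frac13$, so these are the quantile functions of symmetric densities $f_\pm$ on $[-1,1]$. Their information $\int_0^1(Q_\pm'')^2(Q_\pm')^{-4}dt$ is finite and of exact order $N^2$. Fix $N$ so that both values exceed $M$.

Generate samples from $f_0$, $f_+$ and $f_-$ by applying the three quantile functions to one uniform sample. The corresponding statistics satisfy $T_n^0=\frac12(T_n^++T_n^-)$.

Let $\theta=1/(\pi n^{1/2})$. The total variation distance between the $n$-fold products of $f_0$ and $f_0(\cdot-\theta)$ is at most the $L_2$ distance between their root densities. That distance is at most $n^{1/2}\theta I(f_0)^{1/2}/2=\frac12$. By equivariance,
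$$P(|T_n^0|<\theta/2)\le P(|T_n^0+\theta|\ge\theta/2)\le P(|T_n^0|\ge\theta/2)+\tfrac12.$$
Thus $P(|T_n^0|\ge\theta/2)\ge\frac14$. On this event, at least one of $|T_n^+|$ and $|T_n^-|$ is at least $\theta/2$. □

The remaining proofs rest on the fact that differences among a few observations from $f_N$ do not reveal the phase of the cosine. Gaps in the spectrum are used in a similar way to produce functions with identical triple correlations; see Jaming and Kolountzakis (2003).

LEMMA 4.1. *There is $\beta\ge1$ such that $|g^{(r)}|\le\beta^rg$ for all $r\ge1$. Moreover, $f_N$ is a density and $I(f_N)\sim N/2$.*

PROOF. The first formula in (4.1) gives $g(x)\ge c/(1+x^2)$ for some $c>0$. The second gives $|g^{(r)}|\le1$. For $r\ge1$, the function $t^r(1-|t|)_+^2$ has a Lipschitz derivative, and its second derivative is bounded by $6r^2$. Two integrations by parts give $x^2|g^{(r)}(x)|\le2r^2$. Hence $|g^{(r)}|\le3r^2g/c$, which proves the first claim.

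The characteristic function of $g$ is $(1-|t|)_+^2$, so $\int f_N=1$ and $\int g(x)\sin^2Nx\,dx=\frac12$. Finally,
$$\frac{f_N'}{f_N}=\frac{g'}g-\frac{N^{1/2}\sin Nx}{1+N^{-1/2}\cos Nx}.$$
The first term is bounded, and the second has squared norm asymptotic to $N/2$ under $f_N$. □

Put $u=-g'/g$ and $U=\sum_{j=1}^mu(X_j)$. The function $u$ is bounded and odd, so $EU=0$ under both $g$ and $f_N$. By the Cauchy–Schwarz inequality, for $F=f_N$ and any square integrable $A$ of $m$ variables,

$$E(AU)=E\{\Pi_FA(X)\,u(X)\}\le\|\Pi_FA\|_F\,\{(1+N^{-1/2})I(g)\}^{1/2}.\tag{4.2}$$

LEMMA 4.2. *Let $h$ be equivariant of order $m$, and put $\delta=(1+N^{-1/2})^m-1$. Then $H_g$ and $H_{f_N}$ have continuous positive derivatives, and $|H_{f_N}'/H_g'-1|\le\delta$. For all $y$,*
$$E_g\{U1(h>y)\}=H_g'(y).\tag{4.3}$$
*If $N\ge2m\beta$ and $\delta<1$, then also*
$$E_{f_N}\{U1(h>y)\}\ge\frac{1-\delta}{1+\delta}\,H_{f_N}'(y).\tag{4.4}$$

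PROOF. Use coordinates $x_j=s+d_j$ with $d_1=0$, so that $h(\mathbf x)=s+h(\mathbf d)$. Under $f_N$ the joint density is $\Phi_{\mathbf d}(s)\Psi_{\mathbf d}(s)$, where
$$\Phi_{\mathbf d}(s)=\prod_jg(s+d_j),\qquad\Psi_{\mathbf d}(s)=\prod_j\{1+N^{-1/2}\cos N(s+d_j)\}.$$
Under $g$, replace $\Psi_{\mathbf d}$ by 1. A density of $h$ is
$$H'(y)=\int(\Phi_{\mathbf d}\Psi_{\mathbf d})(y-h(\mathbf d))\,d\mathbf d.\tag{4.5}$$
The logarithmic derivative of $\Phi_{\mathbf d}\Psi_{\mathbf d}$ is bounded uniformly in $\mathbf d$, so (4.5) is finite, positive and continuous. The bound on the ratio follows from $|\Psi_{\mathbf d}-1|\le\delta$. Since $EU=0$ and $U\Phi_{\mathbf d}=-\Phi_{\mathbf d}'$,
$$E\{U1(h>y)\}=\int\!\!\int_{-\infty}^{y-h(\mathbf d)}\Phi_{\mathbf d}'(s)\Psi_{\mathbf d}(s)\,ds\,d\mathbf d.\tag{4.6}$$
Taking $\Psi_{\mathbf d}=1$ gives (4.3).

By Lemma 4.1 and Leibniz's rule, $|\Phi_{\mathbf d}^{(r)}|\le(m\beta)^r\Phi_{\mathbf d}$. For $|\omega|\ge2m\beta$, integrating by parts $p$ times gives
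$$\Big|\int_{-\infty}^t\Phi_{\mathbf d}'(s)e^{i\omega s}\,ds\Big|\le\sum_{r=1}^p2^{-r}\Phi_{\mathbf d}(t)+m\beta2^{-p}\int\Phi_{\mathbf d}(s)\,ds.$$
Letting $p\to\infty$ bounds the left side by $\Phi_{\mathbf d}(t)$. The same bound is trivial for $\omega=0$.

Expanding the product, we have $\Psi_{\mathbf d}(s)=1+\sum_{|k|\le m}e_k(\mathbf d)e^{ikNs}$ with $\sum_k|e_k(\mathbf d)|\le\delta$. Therefore
$$\int_{-\infty}^t\Phi_{\mathbf d}'\Psi_{\mathbf d}\,ds\ge(1-\delta)\Phi_{\mathbf d}(t)\ge\frac{1-\delta}{1+\delta}\,\Phi_{\mathbf d}(t)\Psi_{\mathbf d}(t).$$
Inserting this in (4.6) and using (4.5) gives (4.4). □

PROOF OF THEOREM 4.2. Take $N_0=\max(16,\beta^2)$. Then $N\ge2m\beta$ and $\delta\le e^{1/4}-1<\frac13$. Since $H_F$ is continuous, we may take $\chi$ to be left continuous, so that
$$\chi(v)-\chi(0)=\int\{1(v>y)-1(0>y)\}\,d\chi(y).$$
The integrand has constant sign for each $v$, and $U$ is bounded, so Fubini's theorem applies. With (4.4) it yields
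$$E\{\chi(h)U\}=\int E\{U1(h>y)\}\,d\chi(y)\ge\tfrac12\int H_F'\,d\chi=\tfrac12.$$
Since $1+N^{-1/2}\le\frac54$, the bound follows from (4.2).

For the functional (2.1) with nonnegative weights, $d\chi_F=J(H_F(y))\,dy+\sum_j a_j\delta_{\xi_j}/H_F'(\xi_j)$. This is a positive measure, and $\int H_F'\,d\chi_F=\int J+\sum a_j=1$. Lemma 4.1 then gives the statement about efficiency. □

PROOF OF THEOREM 4.3. Write $H,\chi$ for $H_g,\chi_g$, and $H_{(N)},\chi_{(N)}$ for the same objects under $f_N$. Here $m$ is fixed, so $\delta\to0$. Lemma 4.2 gives $|H_{(N)}-H|\le\delta\min(H,1-H)$. Thus (A) or (B) also holds at $f_N$. The $p_j$-quantiles of $H_{(N)}$, and its derivatives at them, converge to those of $H$. So the discrete part of $\chi_{(N)}$ converges in $L_2(H)$ to that of $\chi$.

By Minkowski's inequality, the integral parts differ in $L_2(H)$ by at most
$$\int[H(1-H)]^{1/2}\big\{|J(H_{(N)})-J(H)|+\delta\,|J(H_{(N)})|\big\}\,dy.$$
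The integrand tends to zero almost everywhere. Under (A) it is bounded and vanishes outside a fixed bounded interval. Under (B) it is dominated by a multiple of $[H(1-H)]^{1/2}$. Hence $\chi_{(N)}\to\chi$ in $L_2(H)$.

The likelihood ratio of $m$ observations from $f_N$ and from $g$ tends uniformly to 1. With (2.2) and (4.3), this gives
$$E_{f_N}\{\chi_{(N)}(h)U\}\to E_g\{\chi(h)U\}=\int H'J(H)\,dy+\sum_ja_j=1.$$
Now apply (4.2). □

**5. Complements.** Theorem 4.3 involves infinitely many densities, and it must. By (3.5), for any finite set of densities covered by Theorem 3.2 and any $\varepsilon>0$, one fixed trimmed score $J^{[r]}$ has efficiency above $1-\varepsilon$ at all of them. The resulting statistic falls under Serfling's original limit theorem. By Theorem 4.1, ordinary $L$-statistics cannot in general do this even for two densities.

The example describes the reach of the class (1.1) and is not proposed for use on data. The function $\varphi$ is highly discontinuous, the statistic is not scale equivariant, and we obtain no rate of convergence. The kernel is also not symmetric in its arguments. This cannot be avoided while keeping it odd, since the only symmetric, odd, equivariant kernel of order two is $(x_1+x_2)/2$.

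We do not know whether a continuous kernel can be adaptive, or whether the envelope $\tau$ can be dispensed with. Theorem 4.2 is uniform over fixed nonnegative scores, but it does not address arbitrary triangular arrays of nonnegative coefficients.
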